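# Lower bounds for the exact test of Hardy-Weinberg proportions with three alleles

Claude

*Autonomous unpublished manuscript*

## Summary

Huber, Chen, Dinwoodie, Dobra and Nicholas sample a genotype table using a number of hypergeometric draws that does not grow with the population size $N$. From $O(\varepsilon^{-2})$ such tables one can estimate the exact $p$ value to within $\varepsilon$. We prove a limit on how far any algorithm can improve on this. Fix a significance level $\alpha\in(0,1)$, for instance 0.05. For tables with three alleles and counts written in binary, deciding whether $p\le\alpha$ is #P-hard under randomized Turing reductions, even if errors of size $N^{-1/2}$ are tolerated. Under the randomized exponential time hypothesis, the decision cannot be made in time $\exp(o(\sqrt{\log N}))$. Both bounds also hold for Fisher's exact test on 2 by 3 tables. Three alleles is the threshold: with two, the test can be carried out to tolerance $\varepsilon$ in time polynomial in $\log N$ and $\log(1/\varepsilon)$.

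*Some key words:* Hardy-Weinberg; Exact p-value; Fisher's Exact Test; Monte Carlo; #P-hardness; Quadratic Congruence

## 1 Testing Hardy-Weinberg Proportions

Suppose that $N$ individuals are typed at a locus with alleles $A_1,\dots,A_m$. For $j\le i$ let $f_{ij}$ count the individuals of genotype $A_iA_j$, and let $f_i$ count the copies of $A_i$. Write $S_{\mathbf F}$ for the set of triangular tables with allele counts $\mathbf F=(f_1,\dots,f_m)$. Under Hardy-Weinberg proportions, a table $g\in S_{\mathbf F}$ has probability

$$\pi(g)=\frac{N!\,\prod_i f_i!}{(2N)!}\cdot\frac{2^{\sum_{j<i}g_{ij}}}{\prod_{j\le i}g_{ij}!}.\tag{1}$$

The exact $p$ value of the observed table $f$ is the total probability of the tables with $\pi(g)\le\pi(f)$ (Guo & Thompson, 1992).

Huber et al. (2003, 2006) observed that a table is written with $O(m^2\log N)$ digits, so a running time linear in $N$ is exponential in the input size. They gave an exact sampler that uses $O(m^2)$ hypergeometric draws, and they took the view that simulation is the only efficient way to perform the test. A large state space does not by itself establish this. For fixed $m$, for example, the number of tables can be computed in time polynomial in $\log N$ (Barvinok, 1994). We ask whether the test can be performed in such time.

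**Earlier bounds** Deterministic methods for several alleles rest on enumeration or network recursions (Louis & Dempster, 1987; Aoki, 2003; Engels, 2009). Abraham (2026) gives faster algorithms for related tests. His cost for 2 by 3 tables is $O(N^{1/2})$ when the margins are of order $N$ and $p$ is bounded away from zero. He also proves a lower bound under the $k$-SUM hypothesis, but it concerns general separable statistics rather than any particular classical test. Counting contingency tables with two rows is #P-hard when the number of columns grows (Dyer, Kannan & Mount, 1997). We know of no published hardness result for the Hardy-Weinberg or Fisher test on tables of fixed size.

**Three alleles** In Sections 3 and 4 we give a randomized reduction from a #P-complete problem to the test, with both $m=3$ and the significance level held fixed.

The tables with no $A_3A_3$ individual form a planar lattice. For suitable allele counts, the tables more probable than $f$ fill a nearly elliptical region of this lattice. We make one end of the region follow a parabola whose lattice points solve a quadratic congruence. The idea of encoding knapsack problems in such congruences is due to Manders & Adleman (1978). Their theorem has been applied to other lattice point problems in fixed dimension by Nguyen & Pak (2018).

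Two difficulties remain. The rest of the boundary is defined by factorials and may pass close to unrelated lattice points. A small random perturbation deals with these. Also, the test returns only one bit, always at the same level. Here we use the frequency of $A_2$ as an inverse temperature: it can be varied so as to change the probability of the region while leaving its lattice points almost unchanged. The frequency at which the decision switches then measures the number of lattice points.

**Other small tables** In Section 5 we carry the lower bound over to 2 by 3 contingency tables, and we give the algorithm for two alleles.

## 2 The Problems

**The test with a tolerance** We do not want the lower bound to depend on resolving extremely close ties, so we allow numerical error. For real $\eta$ put

$$p_\eta(f)=\pi\bigl(\{f\}\cup\{g\in S_{\mathbf F}:\pi(g)\le e^{\eta}\pi(f)\}\bigr),\tag{2}$$

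so that $p_0$ is the exact $p$ value. A procedure performs the *level $\alpha$ test with tolerance $\varepsilon$* if it always accepts or rejects, and

- it rejects only when $p_{-\varepsilon}(f)\le\alpha+\varepsilon$;
- it accepts only when $p_{\varepsilon}(f)>\alpha-\varepsilon$.

The exact test meets these conditions, as does comparing $\alpha$ with any estimate of $p_0$ that is accurate to within $\varepsilon$. Monte Carlo meets them with probability at least $2/3$ using $O(\varepsilon^{-2})$ samples.

**Counting knapsack solutions** An instance of #KNAPSACK consists of positive integers $w_1,\dots,w_n$ and $T$. The task is to find the number $Z$ of sets $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}w_i\le T$. This problem is #P-complete (see Dyer & Frieze, 1988). By adding items of weight $T+1$, we may assume that $n$ is large and that all the integers are at most $2^n$.

The following is a counting version of the Manders-Adleman encoding. It repeats each solution $2^n$ times, so that small counting errors are harmless.

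LEMMA 1. *In polynomial time one can compute integers $B,s,u_1,u_2,u_3$ with*
$$2^n\le B\le 2^{O(n^2)},\qquad 0\le s<B\le u_1<u_2<u_3<3B,$$
*and with the following property. Call an integer $u$ a* root *if $u^2\equiv s\pmod B$, and let $r_j$ be the number of roots in $[u_1,u_j)$. Then each $u_j$ is a root, and*
$$r_1=0,\qquad r_2=2^nZ,\qquad r_3=2^{2n+1}.$$

*Proof.* Let $D=2\sum_iw_i+2T+2$. Set $\gamma_0=(2T+1)/D$, set $\gamma_i=2w_i/D$ for $1\le i\le n$, and set $\gamma_i=0$ for $n<i\le2n$. These numbers sum to $1-1/D$.

For $0\le i\le 2n$, let $q_i$ be the least power of the $(i+1)$st odd prime that exceeds $2(2n+1)D$. Let $k_i$ be the least integer above $\gamma_iq_i$ that is coprime to $q_i$. Then
$$0<\frac{k_i}{q_i}-\gamma_i\le\frac2{q_i}<\frac1{(2n+1)D}.$$
Put $B=\prod_iq_i$ and $z_i=k_iB/q_i$, so that $\sum_iz_i<B$. Choose $u_1\in[B,2B)$ with $2u_1\equiv-\sum_iz_i\pmod B$. Let $s$ be the residue of $u_1^2$ modulo $B$, and let $u_2=u_1+z_0$ and $u_3=u_1+B$.

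Modulo $q_i$, the factors of $(u-u_1)(u+u_1)$ differ by the unit $2u_1\equiv-z_i$. Their product therefore vanishes exactly when $u-u_1\equiv0$ or $z_i$. By the Chinese remainder theorem, the roots in $[u_1,u_3)$ are the $2^{2n+1}$ distinct numbers $u_1+\sum_{i\in I}z_i$ with $I\subseteq\{0,\dots,2n\}$.

Such a root is below $u_2$ exactly when $\sum_{i\in I}k_i/q_i<k_0/q_0$. The rounding errors total less than $1/D$, so this holds exactly when $0\notin I$ and $I\cap\{1,\dots,n\}$ has weight at most $T$. The last $n$ indices are free. □

## 3 A family of tables with three alleles

**Parameters** Fix $\alpha\in(0,1)$ and rationals $0<t_-<\log(1/\alpha)<t_+$. Fix an integer $K_0$ so large that $V_*=1/(16K_0^2t_-)$ satisfies

$$V_*e^{t_+}<\tfrac12,\qquad e^{-V_*}(1-e^{-t_+})>1-\alpha.\tag{3}$$

With $B$ from Lemma 1, put
$$M=B^{20}+\tfrac12,\qquad \ell=\lceil\log_2M\rceil,\qquad K=K_0+\frac1B,\qquad h=\frac1{2KM}.$$
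In Sections 3 and 4, implied constants depend only on $\alpha$, and limits are taken as $n\to\infty$. The notation $\tilde O$ also hides a fixed power of $\ell$. Thus $\tilde O(1)$ is bounded by a polynomial in $n$. A *half-integer* is an element of $\mathbb Z+\frac12$.

The family has three free parameters, and all estimates are uniform in them:

- an integer $\Lambda$ such that $t=h^2\Lambda/2$ lies in $[t_-,t_+]$;
- a rational number $\xi\in[0,1]$;
- a half-integer $c\in[M^2/\ell,M^2]$, or equivalently $\tau=M/c\in[1/M,\ell/M]$.

Note that $\Lambda\asymp M^2$. Put $V=M^2e^h/(4\Lambda)=e^h/(32K^2t)$, so that $V\le V_*$, and put $h'=(1+\tau)h+\xi/M^2$. Choose half-integers $d,b,a$, in that order, with

$$|d-(1+\tau)\Lambda|\le3,\qquad \Bigl|b-\frac{2de^{-h'}}\tau\Bigr|\le1,\qquad \Bigl|a-\frac b{2\tau}\Bigr|\le1.\tag{4}$$

The algorithm will always take $d$ within 1 of its target. The slack in (4) then ensures that a choice made for $\Lambda+1$ is also valid for $\Lambda$.

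Define the lower triangular table

$$g(x,y)=\begin{pmatrix}a-\frac12+x+y&&\\[2pt] b-\frac12-x-2y&d-\frac12+y&\\[2pt] c-\frac12-x&M-\frac12+x&0\end{pmatrix}.\tag{5}$$

Its allele counts $\mathbf F$ do not depend on $(x,y)$, and every table of $S_{\mathbf F}$ with $g_{33}=0$ has this form. The zero is not structural: $S_{\mathbf F}$ includes tables with $g_{33}>0$. Up to powers of $\ell$, the numbers $c$ and $d$ are of order $M^2$, the number $b$ is of order $M^3$, and $a$ and $N$ are of order $M^4$.

**Probability ratios** Let $W(x,y)=\log\{\pi(g(0,0))/\pi(g(x,y))\}$, extended to real arguments by the gamma function. We study $W$ on the rectangle $|x|\le\ell\sqrt M$, $|y|\le\ell M$, whose set of lattice points we call $\Omega$. With $\varphi(z)=(1+z)\log(1+z)-z$, define

$$X(x)=M\varphi(x/M),\qquad Y(y)=hy+\Lambda\varphi(y/\Lambda),\qquad\Phi(x,y)=X(x)+Y(y).\tag{6}$$

The function $\Phi$ depends on neither $\xi$ nor $\tau$. The next lemma shows that $1+\tau$ acts as an inverse temperature.

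LEMMA 2. *On the rectangle,*
$$W(x,y)=(1+\tau)\Phi(x,y)+\frac{\xi y}{M^2}+\tilde O\Bigl(\frac{1+|x|}{M^2}\Bigr).\tag{7}$$

*Proof.* Let $G_k(z)=\log\Gamma(k+\frac12+z)-\log\Gamma(k+\frac12)-z\log k$. From (1) and (5),

$$\begin{aligned}W={}&G_M(x)+G_c(-x)+G_d(y)+G_b(-x-2y)+G_a(x+y)\\&+x\log\frac{2aM}{bc}+y\log\frac{4ad}{b^2}.\end{aligned}\tag{8}$$

By (4), the last two terms total $h'y+\tilde O(M^{-2})$.

Stirling's expansion gives $(\log\Gamma)'(k+\frac12)=\log k+O(k^{-2})$. Hence for $|z|\le k/2$,
$$G_k(z)=k\varphi(z/k)+O\Bigl(\frac{|z|}{k^2}\Bigr),\qquad k\varphi(z/k)=\frac{z^2}{2k}-\frac{z^3}{6k^2}+O\Bigl(\frac{z^4}{k^3}\Bigr).$$
We also have
$$\frac1c=\frac\tau M,\qquad\frac1d=\frac{1-\tau+\tilde O(M^{-2})}\Lambda,\qquad\frac1b=\frac{\tau\,(1+\tilde O(M^{-1}))}{2\Lambda}.$$
So the following hold with error $\tilde O((1+|x|)/M^2)$:
$$G_M(x)\approx X(x),\qquad G_c(-x)\approx\frac{\tau x^2}{2M}\approx\tau X(x),\qquad G_a(x+y)\approx0,$$
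$$G_d(y)\approx\frac{(1-\tau)y^2}{2\Lambda}-\frac{y^3}{6\Lambda^2},\qquad G_b(-x-2y)\approx\frac{\tau y^2}\Lambda.$$
Since $\tau y^3/\Lambda^2=\tilde O(M^{-2})$, the last two expressions sum to $(1+\tau)\Lambda\varphi(y/\Lambda)+\tilde O(M^{-2})$. Substituting in (8) gives (7). □

**Probabilities of sets** On the rectangle,

$$\Phi(x,y)+t=\frac{x^2}{2M}+\frac{(y+h\Lambda)^2}{2\Lambda}+\tilde O(M^{-1/2}).\tag{9}$$

Let $\nu$ be the probability distribution on $\Omega$ proportional to $e^{-\Phi}$. Comparing sums with Gaussian integrals in (9) gives $\nu(0,0)\asymp M^{-3/2}$ and $E_\nu|y|=O(M)$. It also shows that under $\nu$ the variable $\Phi+t$ tends in law to a standard exponential, and that its mean tends to 1.

For $R\subseteq\Omega$, writing $v=(x,y)$, define
$$\kappa(R)=e^{-V}\sum_{v\in R}\nu(v)\{V+E_\nu\Phi-\Phi(v)\},\qquad\lambda(R)=e^{-V}\sum_{v\in R}\nu(v)\frac{E_\nu y-y}M.$$
Both are $O(1)$.

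LEMMA 3. *Every table of $S_{\mathbf F}$ outside $g(\Omega)$ has probability at most $\frac23\pi(g(0,0))$. For every $R\subseteq\Omega$,*
$$\pi(g(R))=e^{-V}\nu(R)+\tau\kappa(R)+\frac{\xi\lambda(R)}M+\tilde O(M^{-3/2}).\tag{10}$$

*Proof.* The function $W$ is convex and vanishes at the origin. By (7) and (9), $W\gtrsim\ell^2$ on the boundary of the rectangle, and hence outside it. There are only $M^{O(1)}$ tables. So those with $g_{33}=0$ that lie outside $g(\Omega)$ have total probability at most $M^{-2}\pi(g(0,0))$.

Next, $f_3=c\{1+\tau+\tilde O(M^{-2})\}$ and $N=a\{1+2\tau+\tilde O(M^{-2})\}$. With (4) this gives
$$\frac{f_3^2}{4N}=\frac{M^2e^{h'}}{4d}+\tilde O(M^{-2})=V(1-\tau)+\tilde O(M^{-2}).$$

Suppose that $g_{33}\ge1$. Replacing one $A_1A_1$ and one $A_3A_3$ individual by two $A_3A_1$ individuals multiplies the probability by
$$\frac{4g_{11}g_{33}}{(g_{31}+1)(g_{31}+2)}\ge\frac{4(N-f_2-f_3)}{f_3^2}=\frac{1+o(1)}V>1.$$
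Repeating this move leads to a table with $g_{33}=0$. By (7), (9) and the first paragraph, that table has probability at most $e^{t+o(1)}\pi(g(0,0))$. Thus $\pi(g)\le(1+o(1))Ve^t\pi(g(0,0))$, and (3) proves the first claim.

Placing the copies of $A_3$ one at a time into the $2N$ allele positions shows that
$$\pi(g_{33}=0)=\prod_{i=0}^{f_3-1}\frac{2N-2i}{2N-i}=\exp\{-V(1-\tau)+\tilde O(M^{-2})\}.$$
Conditionally on $g_{33}=0$, probabilities are proportional to $e^{-W}$. On $\Omega$, Lemma 2 gives
$$e^{-W}=e^{-\Phi}\{1-\tau\Phi-\xi y/M^2+\tilde O(M^{-3/2})\}.$$
Normalizing, multiplying by $\pi(g_{33}=0)$ and summing over $R$ gives (10). □

**The boundary** Put $\theta=s/(2M)=O(B/M)$ and $R_0=\{v\in\Omega:\Phi(v)<\theta\}$. Define $Q=e^{-V}\nu(R_0)$ and $\kappa=\kappa(R_0)$. These depend on $\Lambda$ but not on $\xi$ or $\tau$. The exponential limit gives

$$Q=e^{-V}(1-e^{-t})+o(1),\qquad\kappa=e^{-V}\{V(1-e^{-t})+te^{-t}\}+o(1).\tag{11}$$

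In particular $\kappa$ is positive and $\kappa\asymp1$.

By (9) there is a constant $C_0$ such that $|y|\le(C_0-1)M$ at all points of $\Omega$ with $\Phi\le2$. Consider the band
$$U=\{v\in\Omega:|\Phi(v)-\theta|\le C_0/M\}.$$
Call a point of $U$ an *upper point* if $|y|\le h\Lambda/2$. Note that $h\Lambda\asymp M$.

LEMMA 4. *The band has $O(\sqrt M)$ points, so $\nu(U)=O(1/M)$. Each value of $x$ occurs in $O(1)$ upper points. An upper point satisfies $|y|=O(x^2+B)$, and it satisfies $|y|\gtrsim x^2$ if $|x|>B^4$.*

*Proof.* On the rectangle $Y''\asymp M^{-2}$, and the minimum of $Y$ is $Y_*=-t+o(1)$. Hence $|Y'|\gtrsim\sqrt{Y-Y_*}/M$. Put $H(x)=\theta-X(x)-Y_*$. For fixed $x$, the real $y$ with $|Y(y)-Y_*-H(x)|\le C_0/M$ form at most two intervals. By the bound on $Y'$, their total length is
$$O\bigl((|H(x)|+1/M)^{-1/2}\bigr).$$

Only $|x|=O(\sqrt M)$ can contribute. The function $H$ is concave, has $H(0)=t+o(1)$, and has two zeros $x_\pm\sim\pm\sqrt{2tM}$. Therefore $|H(x)|\gtrsim\min_\pm|x-x_\pm|/\sqrt M$. The integers $x$ within distance 1 of a zero contribute $O(\sqrt M)$ points. The others contribute
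$$\sum_{1\le k\le O(\sqrt M)}O\bigl(1+(\sqrt M/k)^{1/2}\bigr)=O(\sqrt M).$$
Each point of $U$ has $\nu$-probability $O(M^{-3/2})$, which proves the first claim.

For $|y|\le h\Lambda/2$ we have $h/3\le Y'(y)\le2h$. This gives $O(1)$ upper points for each $x$, and it gives $|y|\asymp M|Y(y)|$. On $U$ we have $Y(y)=-X(x)+O(B/M)$ with $X(x)\asymp x^2/M$. The bounds on $|y|$ follow. □

## 4 Counting with a test of fixed level

**The observed tables** For each root $u$ with $|u|\le B^4$, let
$$v(u)=\bigl(u,\,-K(u^2-s)\bigr).$$
This is a lattice point, because $B$ divides $u^2-s$. We call these points *marked*. The tables submitted to the test will be
$$f^{(j)}=g(v(u_j)),\qquad j=1,2,3.$$

For $|x|\le B^4$ and $y=O(x^2+B)$, Taylor expansion of (6) gives

$$\Phi(x,y)-\theta=h\{y+K(x^2-s)\}+\frac{y^2}{2\Lambda}+O\Bigl(\frac{(|x|+B)^3}{M^2}\Bigr).\tag{12}$$

At a marked point the first term vanishes, leaving

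$$\Phi(v(u))-\theta=\frac{K^2u^4}{2\Lambda}+O\Bigl(\frac{(|u|+B)^3}{M^2}\Bigr).\tag{13}$$

In particular, all marked points lie in $U$. Put $\Delta_j(v)=W(v)-W(v(u_j))$. By (7) and (13), for $v\in\Omega$,

$$\Delta_j(v)=(1+\tau)\{\Phi(v)-\theta\}+\frac{\xi y}{M^2}+\tilde O\Bigl(\frac{|x|+B^4}{M^2}\Bigr).\tag{14}$$

Throughout this section $|\eta|\le N^{-1/2}=\tilde O(M^{-2})$. Since $W(v(u_j))=o(1)$, Lemma 3 shows that
$$1-p_\eta(f^{(j)})=\pi(g(R')),\qquad R'=\{v\in\Omega:\ v\ne v(u_j),\ \Delta_j(v)<-\eta\}.$$
We need a coarse estimate of this quantity that always holds, and a fine estimate that holds for most $\xi$.

LEMMA 5. *For all $\Lambda,\xi,\tau,j$ and $\eta$,*
$$1-p_\eta(f^{(j)})=Q+\kappa\tau+O(1/M).\tag{15}$$

*Proof.* We claim that $R'$ and $R_0$ agree outside $U$. The error term in (14) and the number $\eta$ are both $o(1/M)$. If $v\notin U$ and $\Phi(v)\le2$, the first term of (14) exceeds $C_0/M$ in absolute value, while the second is at most $(C_0-1)/M$ in absolute value. If $\Phi(v)>2$, the first term exceeds 1 and the second is $o(1)$. In both cases the first term decides membership in $R'$.

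By Lemma 4, $\nu(R')-\nu(R_0)$ and $\kappa(R')-\kappa$ are therefore $O(1/M)$. Now apply (10). □

Let $P$ be the least power of two above $M$. Let $\omega=e^{-V}\nu(0,0)$, so that $\omega\asymp M^{-3/2}$.

LEMMA 6. *Fix $\Lambda$, and draw $\xi$ uniformly from $\{1/P,2/P,\dots,1\}$. With probability at least 0.9 there is a number $Q'$ such that, simultaneously for all $\tau,j$ and $\eta$,*
$$1-p_\eta(f^{(j)})=Q'+\kappa\tau+2\omega r_j+\tilde O(M^{-3/2}).\tag{16}$$

*Proof.* For $j=1,2,3$, let $R_j$ consist of the unmarked $v\in\Omega$ with $\Phi(v)+\xi y/M^2<\theta$, together with the marked points $v(u)$ with $|u|<u_j$. This set does not depend on $\tau$. As in Lemma 5, it agrees with $R_0$, and hence with $R'$, outside $U$. We show that for most $\xi$ it differs from $R'$ in only $\tilde O(1)$ points.

First consider marked points. Since $B$ exceeds every fixed power of $\ell$, equations (7) and (13) give
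$$\Delta_j(v(u))+\eta=\frac{(1+\tau)K^2(u^4-u_j^4)}{2\Lambda}+O\Bigl(\frac{(|u|+B)^3}{M^2}\Bigr).$$
Also $|u^4-u_j^4|\ge\frac12\bigl||u|-u_j\bigr|(|u|+B)^3$. So the left side has the sign of $|u|-u_j$ unless $\bigl||u|-u_j\bigr|=O(1)$. Thus $R'$ and $R_j$ disagree at $O(1)$ marked points.

Now let $v\in U$ be unmarked. Here $\tau\{\Phi(v)-\theta\}=\tilde O(M^{-2})$. By (14), disagreement at $v$ requires

$$\Bigl|\Phi(v)-\theta+\frac{\xi y}{M^2}\Bigr|\le\ell^{C}\,\frac{|x|+B^4}{M^2}\tag{17}$$

for a suitable constant $C$. This condition does not involve $\tau$, $j$ or $\eta$. The chance that $\xi$ falls in an interval is at most its length plus $1/M$. We bound the expected number of points satisfying (17) by applying Lemma 4 in three cases.

1. *Points that are not upper.* Here $|y|\gtrsim M$, so (17) confines $\xi$ to an interval of length $\tilde O(M^{-1/2})$. There are $O(\sqrt M)$ such points, and they contribute $\tilde O(1)$.

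2. *Upper points with $|x|>B^4$.* Here $|y|\gtrsim x^2$, so the interval has length $\tilde O(1/|x|)$. There are $O(1)$ points for each $x$, and summing over $x$ gives $\tilde O(1)$.

3. *Upper points with $|x|\le B^4$.* Here (12) applies and $y=O(B^8)$. Since $v$ is unmarked, $y+K(x^2-s)$ is a nonzero multiple of $1/B$. The left side of (17) is then at least $h/B-O(B^{16}/M^2)\gtrsim B^{19}/M^2$, so (17) fails for every $\xi$.

By Markov's inequality, with probability at least 0.9 only $\tilde O(1)$ unmarked points of $U$ satisfy (17). In that event, replacing $R'$ by $R_j$ changes the right side of (10) by $\tilde O(M^{-3/2})$.

It remains to evaluate (10) at $R_j$. Since roots come in pairs $\pm u$, the set $R_j$ is $R_1$ together with $2r_j\le2B$ further marked points. Each has $\nu$-probability $\nu(0,0)\{1+O(B/M)\}$. Therefore
$$e^{-V}\nu(R_j)=e^{-V}\nu(R_1)+2\omega r_j+o(M^{-3/2}),\qquad\frac{\lambda(R_j)-\lambda(R_1)}M=o(M^{-3/2}).$$
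Lemma 4 gives $\tau\kappa(R_j)=\tau\kappa+\tilde O(M^{-2})$. This proves (16) with $Q'=e^{-V}\nu(R_1)+\xi\lambda(R_1)/M$. □

**The reduction** We use bisection to find two adjacent parameter values at which the test gives different answers. This needs only that the answers at the two ends of the range differ. It does not need monotonicity.

**Counting knapsack solutions with a level $\alpha$ test**

`Input:` $w_1,\dots,w_n,T$

1. **Compute** $B,s,u_1,u_2,u_3$ as in Lemma 1
2. **Let** $\xi\leftarrow0$, **let** $c$ be a half-integer nearest to $2M^2/\ell$, **let** $\tau_0\leftarrow M/c$
3. **Find** $\Lambda$ by bisection so that $f^{(1)}$ is accepted at $\Lambda$ and rejected at $\Lambda+1$
4. **Choose** $\xi$ uniformly from $\{1/P,\dots,1\}$
5. **For** $j$ from 1 to 3
6. &emsp;**Find** $c_j$ by bisection so that $f^{(j)}$ is rejected at $c=c_j$ and accepted at $c=c_j+1$
7. &emsp;**Let** $\tau_j\leftarrow M/c_j$
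8. **Output** the integer nearest to $2^{n+1}(\tau_1-\tau_2)/(\tau_1-\tau_3)$, or 0 if $\tau_1=\tau_3$

THEOREM 1. *Fix $\alpha\in(0,1)$. Suppose that a subroutine performs the level $\alpha$ test with tolerance $N^{-1/2}$ on tables with three alleles. Then the algorithm above runs in polynomial time, submits only tables with $\log N=O(n^2)$, and outputs $Z$ with probability at least 0.9. Hence this test, with counts written in binary, is #P-hard under randomized Turing reductions. In particular, so is deciding whether the exact $p$ value is at most $\alpha$.*

*Proof.* Every table entry has $O(n^2)$ bits and can be computed in polynomial time. Each bisection makes $O(n^2)$ calls.

Put $\beta=1-\alpha$. A rejection implies $1-p_\eta\ge\beta-\tilde O(M^{-2})$ for $\eta=-N^{-1/2}$. An acceptance implies $1-p_\eta\le\beta+\tilde O(M^{-2})$ for $\eta=N^{-1/2}$.

By (11), (15), the choice of $t_-$ and (3), the subroutine must accept at the smallest allowed $\Lambda$ and reject at the largest. So step 3 succeeds. The two tables it ends with both satisfy (4) for the value $\Lambda$ that it returns. Applying (15) to both gives
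$$Q+\kappa\tau_0=\beta+O(1/M).$$

For this $\Lambda$ and every $\xi$, equation (15) now reads
$$1-p_\eta(f^{(j)})=\beta+\kappa(\tau-\tau_0)+O(1/M).$$
At the ends of the range of $c$, the middle term is asymptotic to $\pm\kappa\ell/(2M)$ and dominates the error. The subroutine must therefore reject at the smallest $c$ and accept at the largest. So step 6 succeeds.

Since $\xi$ is drawn after $\Lambda$ is fixed, (16) holds with probability at least 0.9. Assume that it does. Adjacent values of $c$ give values of $\tau$ that differ by $\tilde O(M^{-3})$. The two answers found in step 6 therefore imply
$$Q'+\kappa\tau_j+2\omega r_j=\beta+\tilde O(M^{-3/2}),\qquad j=1,2,3.$$
Subtracting the equation for $j=1$ and dividing by $2\omega$ gives $\kappa(\tau_1-\tau_j)/(2\omega)=r_j+\tilde O(1)$. By Lemma 1 and the bound $Z\le2^n$,
$$2^{n+1}\,\frac{\tau_1-\tau_2}{\tau_1-\tau_3}=2^{n+1}\,\frac{2^nZ+\tilde O(1)}{2^{2n+1}+\tilde O(1)}=Z+\tilde O(2^{-n}).$$
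For large $n$, step 8 returns $Z$. □

**Running time** The randomized exponential time hypothesis states that no bounded error algorithm solves 3-SAT on $n$ variables in time $2^{o(n)}$. By the sparsification lemma of Impagliazzo, Paturi & Zane (2001), it is equivalent to the same statement for formulas with $O(n)$ clauses.

COROLLARY 1. *Fix $\alpha\in(0,1)$. Consider a randomized algorithm that, on every table with three alleles, gives an answer permitted by the level $\alpha$ test with tolerance $N^{-1/2}$ with probability at least $2/3$.*

*(a) If it runs in time polynomial in $\log N$, then every #P function can be computed in randomized polynomial time.*

*(b) If it runs in time $\exp(o(\sqrt{\log N}))$, then the randomized exponential time hypothesis is false.*

*Proof.* By taking majority votes, we may assume that with high probability every call returns a permitted answer. Part (a) then follows from Theorem 1.

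For (b), the standard reduction turns a formula with $O(n)$ variables and clauses into a subset sum instance with $O(n)$ integers of $O(n)$ bits. Two knapsack counts, with capacities $T$ and $T-1$, decide that instance. Since $\log N=O(n^2)$, the total time would be $2^{o(n)}$. □

## 5 Other small tables

**Two rows and three columns** In Fisher's exact test, $\pi$ is the distribution proportional to $1/\prod_{ij}g_{ij}!$ on rectangular tables with given row and column sums, and $N$ is the table total. The definitions of Section 2 apply without change.

THEOREM 2. *Theorem 1 and Corollary 1 also hold for Fisher's exact test on 2 by 3 tables, with (5) replaced by the table below.*

*Proof.* In place of (4), choose half-integers with
$$|d-\Lambda|\le3,\qquad|b-de^{-h'}/\tau|\le1,\qquad|a'-M^4|\le1,\qquad|a-a'/\tau|\le1.$$
The algorithm again takes $d$ within 1 of its target. Let
$$g(x,y)=\begin{pmatrix}M-\frac12+x&d-\frac12+y&a'-\frac12-x-y\\[2pt] c-\frac12-x&b-\frac12-y&a-\frac12+x+y\end{pmatrix}.$$

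The linear terms in the analogue of (8) are
$$x\log\frac{Ma}{ca'}+y\log\frac{da}{ba'}=h'y+\tilde O(M^{-2}).$$
The first column contributes $G_M(x)+G_c(-x)$, as before. The second contributes
$$G_d(y)+G_b(-y)=\Lambda\varphi(y/\Lambda)+\frac{\tau y^2}{2\Lambda}+\tilde O(M^{-2})=(1+\tau)\Lambda\varphi(y/\Lambda)+\tilde O(M^{-2}).$$
The third contributes $\tilde O(M^{-2})$. So Lemma 2 holds.

Every table with these margins has the form $g(x,y)$, so Lemma 3 holds with $V=0$. Equation (11) still gives $\kappa\asymp1$, and we still have $N^{-1/2}=\tilde O(M^{-2})$. The remaining arguments use nothing else about the tables. □

**Two alleles** With two alleles the tables lie on a line, and standard numerical tools suffice.

THEOREM 3. *For $m=2$ and $0<\varepsilon<1/2$, a number in $[p_{-\varepsilon}(f)-\varepsilon,\ p_\varepsilon(f)+\varepsilon]$ can be computed deterministically in time polynomial in $\log N$ and $\log(1/\varepsilon)$. Comparing it with any rational $\alpha$ performs the level $\alpha$ test with tolerance $\varepsilon$.*

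*Proof.* Increasing $g_{22}$ by one multiplies the probability by $g_{21}(g_{21}-1)/\{4(g_{11}+1)(g_{22}+1)\}$. This ratio decreases with $g_{22}$, so bisection finds a most probable table $(g_{11},g_{21},g_{22})=(a,b,d)$. Relative to that table, the one with $g_{22}=d+k$ has probability
$$L(k)=\frac{4^{-k}\,a!\,b!\,d!}{\Gamma(a+k+1)\,\Gamma(b-2k+1)\,\Gamma(d+k+1)}.$$

Stirling's series evaluates $\log\Gamma$ at a positive rational in time polynomial in the length of the argument and the number of digits required. Bisection on each side of the mode therefore finds an interval $I$ of tables, possibly empty, that contains every $g$ with $\pi(g)>e^\varepsilon\pi(f)$ and no $g$ with $\pi(g)\le e^{-\varepsilon}\pi(f)$. Then $1-\pi(I\setminus\{f\})$ lies in $[p_{-\varepsilon},p_\varepsilon]$. Since $\sum_kL(k)\ge1$, it is enough to be able to sum $L$ over any interval of tables to within $\varepsilon/10$.

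Let $\mu=1+\min(a,b,d)$ and $\sigma=\lceil\log_2(N/\varepsilon)\rceil$. The second difference of $\log L$ at $k$ is at most $-1/(\mu+2|k|)$, so
$$\log L(k)\le-\frac{|k|(|k|-1)}{2(\mu+2|k|)}.$$
For a large absolute constant $C$, the terms with $|k|>J=\lceil C(\sqrt{\mu\sigma}+\sigma)\rceil$ total at most $\varepsilon/20$. If $J>\mu/100$, then $J=O(\sigma)$, and we add the remaining terms directly.

Otherwise $\log L$ is analytic on the complex disc $|k|\le10J$, with second derivative $O(1/\mu)$ there. Its first derivative vanishes somewhere in $[-1,1]$. Hence $|L|\le e^{O(J^2/\mu)}=e^{O(\sigma)}$ on the disc.

Interpolate $L$ at $D$ equally spaced points of $[-J,J]$. By Cauchy's estimate, the error on that interval is at most $e^{O(\sigma)}(2/9)^D$. This is below $\varepsilon/(200J)$ for some $D=O(\sigma)$. Interpolation amplifies errors in the node values by at most $2^{O(D)}$, so $O(\sigma)$ digits of each value suffice. Finally, the interpolating polynomial is summed exactly by the formulas for sums of powers. □

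## 6 Conclusions

The sampler of Huber et al. estimates the exact $p$ value with $O(m^2\varepsilon^{-2})$ hypergeometric draws. With two alleles, the dependence on the tolerance can be improved to a polynomial in $\log(1/\varepsilon)$. With three it cannot, even if a factor polynomial in $\log N$ is allowed, unless #P functions are computable in randomized polynomial time. The obstruction is already present in the decision at a single fixed level, and it needs no structural zeros.

These are worst case asymptotic statements. The hard tables are far larger than any real data set, and two of their alleles are rare, with frequencies near $N^{-1/4}$ and $N^{-1/2}$. We do not know whether the test remains hard when all allele frequencies are bounded away from zero, or whether the reduction can be made deterministic. A gap also remains between the conditional bound of Corollary 1(b) and the known algorithms, whose running times are powers of $N$.
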